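# Complete Identification of the Weighted Controlled Direct Effect with Unmeasured Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

The *weighted controlled direct effect* (WCDE) averages controlled direct effects over the marginal law of the mediators. Since the mediator level is summed out, the WCDE can be identified even when its mediators are unmeasured and no single controlled direct effect is identified. We determine exactly when this happens, for any causal DAG with hidden variables, given observational data and any family of experiments on the measured variables. First, we give a necessary and sufficient graphical criterion that can be checked in polynomial time. It cannot be read from the latent projection, on which the standard identification algorithms operate. Next, we give an explicit formula for every identified case. In some graphs the WCDE is identified for a binary treatment but not when a third level exists, even though that level is not being compared. Lastly, whenever the criterion fails, we construct a model with nonzero WCDE in which the outcome looks like an independent coin in every available experiment.

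## 1 Introduction

A *controlled direct effect* (CDE) compares two treatments while the mediators are held at a chosen level. The WCDE averages this comparison over the marginal law of the mediators [2, 3], and Lin, Guo and Gan [1] study its estimation by adjustment. Their mediators are the measured ones. A hiring rule, however, may act on an assessment of skill that an auditor never sees, while the auditor records only the education that precedes it.

The CDE at a fixed level of such a mediator is out of reach, because its levels can be relabeled without changing the data. Relabeling does not affect the WCDE. This suggests two questions. (1) In which graphs is the WCDE identified when some or all of its mediators are unmeasured? (2) When observation is not enough, which experiments on the measured variables help? Two features separate these questions from the usual identification problem.

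- The WCDE is not determined by the causal relations among the measured variables. Two models can agree on all counterfactuals of those variables and have WCDEs of opposite sign (Example 5.1).
- The answer depends on the number of treatment levels (Example 5.2).

**Contributions.** First, we answer both questions with one complete criterion (Theorem 2.6). Second, we express every identified WCDE through at most two interventional regressions (Theorem 3.1). Third, we show that every failure of identification can be produced by changing the outcome mechanism alone (Theorem 4.1). Thus knowing all the other mechanisms, hidden ones included, does not enlarge the class of graphs in which the WCDE is identified.

**Outline.** Section 2 states the criterion, Section 3 gives the formula, and Section 4 establishes completeness. Section 5 works through examples, and Section 6 discusses limitations. Full proofs are in the appendix.

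**Related Works.** Lin, Guo and Gan [1] propose conditions on adjustment sets for the WCDE, derive the influence function of the adjustment functional, and compare variances. Maasch et al. [2] allow hidden variables that are not parents of the outcome. Here any parent of the outcome except the treatment may be hidden, and the formula need not be an adjustment formula.

Complete identification results exist for interventional laws [4, 5, 6], arbitrary families of experiments [7, 8], soft interventions [9], path-specific effects [10] and nested counterfactuals [11]. Recent work treats ancestral graphs under selection bias [12], verification of proposed formulas [13], and the choice of further variables to measure [14]. The queries in this literature concern interventions on measured variables. They cover the WCDE when its mediators are measured, but Example 5.1 shows that they cannot express it in general. Ghassami et al. [15] handle hidden mediators through proxies and additional nongraphical assumptions, which we do not make.

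We use the factorization of Tian and Pearl [4] and the hedges and parity models of Shpitser and Pearl [5]. Our separation condition is a relative of the recanting district criterion [10]. The complementation step for binary treatments is familiar from the effect of treatment on the treated [16]. Feeding a mechanism with independent copies of its inputs appears in [17] and in the inflation technique [18].

## 2 Problem Setup and Identification Criterion for WCDE

**Causal Model.** Let $\mathcal G$ be a known DAG whose vertices are divided into a measured set $\mathbf W$ and a hidden set $\mathbf H$. The treatment $A$ and the outcome $Y$ are measured. The treatment takes values in $\{0,\dots,\ell-1\}$ for a fixed $\ell\ge2$, and we compare levels 1 and 0.

A *model* assigns a finite state space to every other vertex, with $Y$ real-valued, and a strictly positive kernel $p(v\mid \mathrm{pa}(v))$ to every vertex. Interventions are given by the truncated product of the kernels. A vertex counts as its own ancestor. We assume the edge $A\to Y$ is present, since otherwise the WCDE is zero.

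**Weighted Controlled Direct Effect.** Split $\mathrm{Pa}(Y)\setminus\{A\}$ into the set $\mathbf M'$ of descendants of $A$ and the remaining set $\mathbf C$. Both may contain hidden vertices. Write $f(a,\mathbf m',\mathbf c)=\mathbb E[Y\mid a,\mathbf m',\mathbf c]$.

**Definition 2.1 (WCDE [1, 2]).** $\mathrm{WCDE}=T_1-T_0$, where
$$T_a=\sum_{\mathbf m'}\mathbb E[Y\mid \mathrm{do}(a,\mathbf m')]\,p(\mathbf m')=\sum_{\mathbf m',\mathbf c}f(a,\mathbf m',\mathbf c)\,p(\mathbf m')\,p(\mathbf c).\tag{2.1}$$

We apply the definition to the full graph, so it controls all mediating parents of $Y$, measured or not. Equation (2.1) describes two independent units: unit 1 supplies $\mathbf M'$, unit 2 supplies $\mathbf C$, and the outcome mechanism receives $a$ as its treatment.

**Definition 2.2 (Identifiability).** Let $\mathcal S$ be a family of subsets of $\mathbf W\setminus\{Y\}$ with $\emptyset\in\mathcal S$. The *data* are the laws of $\mathbf W$ under $\mathrm{do}(\mathbf S=\mathbf s)$, for all $\mathbf S\in\mathcal S$ and all $\mathbf s$. The WCDE is *identified* if any two models with the same data have the same WCDE.

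An observational study corresponds to $\mathcal S=\{\emptyset\}$.

**Graphical Notions.** For a vertex set $\mathbf P$, let $\langle\mathbf P\rangle$ be the smallest superset of $\mathbf P$ that contains the parents of each of its hidden members. The *inputs* of a measured vertex $v$ are $\mathrm{In}(v)=\langle\mathrm{Pa}(v)\rangle$. The inputs of a set are the union of the inputs of its members.

Two measured vertices are *linked* if they share a hidden input. The *districts* of $\mathbf U\subseteq\mathbf W$ are the connected components of $\mathbf U$ under linking. The latent projection has the edge $u\to v$ for each measured $u\in\mathrm{In}(v)$, and $u\leftrightarrow v$ for each linked pair.

**Definition 2.3 (Hedges and accessibility).** Let $\mathbf K\subseteq\mathbf W$ be connected under linking. A *hedge* for $\mathbf K$ is a set $\mathbf F$ with $\mathbf K\subsetneq\mathbf F\subseteq\mathbf W$ that is connected under linking and satisfies $\mathbf F\setminus\mathbf K\subseteq\mathrm{In}(\mathbf F)$. We call $\mathbf K$ *accessible* if some $\mathbf S\in\mathcal S$ is disjoint from $\mathbf K$ and meets every hedge for $\mathbf K$.

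In an observational study, a set is accessible exactly when it has no hedge.

**Definition 2.4 (Blocks).** Define three pairs $(\mathbf P_i,\mathbf U_i)$ as follows.

| $i$ | $\mathbf P_i$ | $\mathbf U_i$ |
|---|---|---|
| 1 | $\mathbf M'$ | measured ancestors of $\mathbf M'$ |
| 2 | $\mathbf C$ | measured ancestors of $\mathbf C$ |
| 0 | $\mathbf M'$ | measured vertices with a directed path to $\mathbf M'$, possibly trivial, that does not contain $A$ |

Let $\mathbf D_i$ be the union of the districts of $\mathbf U_i$ that have a hidden input in $\langle\mathbf P_i\rangle$, and let $\mathbf N_i=\langle\mathbf P_i\rangle\cup\mathrm{In}(\mathbf D_i)$. For $i=0,1$, put $\mathbf K_i=\mathbf D_i\cup\mathbf D_2\cup\{Y\}$.

The set $\mathbf D_i$ consists of the variables whose mechanisms carry information about the hidden part of $\mathbf P_i$. We have $\mathbf D_0\subseteq\mathbf D_1$ and $\mathbf N_0\subseteq\mathbf N_1$. Each $\mathbf K_i$ is connected under linking.

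**Condition 2.5 (WCDE Identification Criterion).**

- **C1.** $A\notin\mathbf N_1$ and $(\mathbf D_1\cup\mathbf N_1)\cap(\mathbf D_2\cup\mathbf N_2)=\emptyset$.
- **C2.** $A\notin\mathbf D_1$ or $\ell=2$.
- **C3.** $\mathbf K_0$ and $\mathbf K_1$ are accessible.

**Theorem 2.6 (Sufficiency and Necessity).** *The WCDE is identified if and only if Condition 2.5 holds. The condition can be checked in time polynomial in the sizes of $\mathcal G$ and $\mathcal S$.*

**Sufficiency.** Under C1, the relevant parts of the two units use disjoint variables, so one unit can play both roles. C2 deals with the treatment that unit 1 naturally receives, and C3 makes the required regressions computable. Theorem 3.1 gives the formula.

**Necessity.** If a condition fails, an outcome mechanism can respond to inputs assembled from two units while showing no response on a single unit. Theorem 4.1 gives the construction.

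**Corollary 2.7.**

1. *Some family of experiments identifies the WCDE if and only if C1 and C2 hold. In that case two intervention sets, together with the observational law, suffice.*
2. *If $\mathbf M'\subseteq\mathbf W$, the following are equivalent: the WCDE is identified; all CDEs are identified; all means $\mathbb E[Y\mid\mathrm{do}(a,\mathbf m')]$ are identified.*

Appendix A of [1] notes that unidentified terms can cancel in a CDE, using graphs without the edge $A\to Y$. Part 2 shows that when this edge is present and $\mathbf M'$ is measured, neither differencing nor averaging creates identifiability.

## 3 Identification Formula for WCDE

For $\mathbf T\subseteq\mathbf W$, write $Q[\mathbf T]=p(\mathbf t\mid\mathrm{do}(\mathbf w\setminus\mathbf t))$. If $\mathbf K$ is accessible, then $Q[\mathbf K]$ is obtained from the data by sums, products and ratios (Lemma A.2).

Let $\mathbf Z_i$ be the measured vertices of $\mathbf D_i\cup\mathbf N_i$ other than $A$. For $i=0,1$, define
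$$\mu_i(a,\mathbf z_i,\mathbf z_2)=\left.\frac{\sum_y y\,Q[\mathbf K_i]}{\sum_y Q[\mathbf K_i]}\right|_{A=a},\qquad \bar\mu_i(a,\mathbf z_i)=\sum_{\mathbf z_2}\mu_i(a,\mathbf z_i,\mathbf z_2)\,p(\mathbf z_2).$$
The ratio depends only on the displayed arguments. Under C1, $\mathbf Z_i$ and $\mathbf Z_2$ are disjoint.

**Theorem 3.1 (Formula for WCDE).** *Suppose Condition 2.5 holds. If $A\notin\mathbf D_1$, then*
$$T_a=\sum_{\mathbf z_1,\mathbf z_2}\mu_1(a,\mathbf z_1,\mathbf z_2)\,p(\mathbf z_1)\,p(\mathbf z_2).\tag{3.1}$$
*If $A\in\mathbf D_1$, put $\bar a=1-a$ and $\omega_a=Q[\mathbf D_1]|_{A=a}\big/Q[\mathbf D_1]|_{A=\bar a}$, a function of $\mathbf Z_1$. Then, with $\bar\mu_i=\bar\mu_i(a,\mathbf Z_i)$,*
$$T_a=\mathbb E\Big[\mathbf 1\{A=a\}\,\bar\mu_1+\mathbf 1\{A=\bar a\}\big\{\bar\mu_0+\omega_a(\bar\mu_0-\bar\mu_1)\big\}\Big].\tag{3.2}$$
*Every term in these formulas is determined by the data.*

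The proof is in Appendix B. When $A\in\mathbf D_1$, the treatment of unit 1 is informative about its hidden variables. We then need the response to $a$ of units that received $\bar a$. For a binary treatment, those units are the whole population minus the units that received $a$. This subtraction produces (3.2).

**Remark 3.2 (Relation to adjustment).** Suppose $A\notin\mathbf D_1$ and $\mathbf K_1$ is a district of $\mathbf W\cap\mathrm{An}(Y)$. Lemma A.1 then gives $\mu_1=\mathbb E[Y\mid a,\mathbf z_1,\mathbf z_2]$, so (3.1) has the form of the functional studied in [1]. The blocks differ, however: $\mathbf Z_1$ may have to contain pretreatment covariates.

## 4 Completeness of the Criterion

Call a model a *witness* if $Y\in\{-1,1\}$, the WCDE is nonzero, and under every available intervention $Y$ is a fair coin independent of the other measured variables.

**Theorem 4.1 (Completeness).** *If Condition 2.5 fails, a witness exists. Consequently there are three models that have the same data and the same kernels outside $Y$, and whose WCDEs are positive, zero and negative.*

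The second statement follows by replacing the regression $f$ of a witness with $0$ and with $-f$. We describe the construction in four steps, with full proofs in Appendix C.

**Step 1: Extending the Reach of the Outcome.** Choose a spanning tree of links joining $\mathbf D_i$ and $\mathbf D_2$ to $Y$, and place independent hidden signs on its edges. We superpose several parity models on this tree. Averaging over the hidden signs removes every term except those in which all vertices use the same parity model. The outcome then behaves as though it could evaluate a polynomial $\psi$ in the inputs of the whole tree (Lemma C.1). It remains to choose a $\psi$ that has conditional mean zero on one unit and a nonzero effect on two.

**Step 2: Comparing Two Copies of a Variable.**

**Lemma 4.2.** *If C1 fails, a witness exists.*

Some variable can be read along two routes. The readings agree on one unit but can disagree in (2.1), and $\psi$ tests their agreement.

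**Step 3: Using a Third Treatment Level.**

**Lemma 4.3.** *If C2 fails, a witness exists.*

The choice between levels 0 and 2 carries information about a hidden sign, while level 1 carries none. The information enters the marginal law of $\mathbf M'$ but is absent from the treated arm.

**Step 4: Defeating All Experiments at Once.**

**Lemma 4.4.** *If C1 holds and C3 fails, a witness exists.*

Each experiment either breaks the tree or leaves a hedge intact. An intact hedge supplies a parity check with a constant conditional mean. We center these checks and multiply them, so that every experiment annihilates one factor.

## 5 Examples

All graphs below contain $A\to B\to M\to Y$ and $A\to Y$. The variables $M,L,L_1,L_2$ are hidden, and $\mathbf M'=\{M\}$. The verdicts are for $\mathcal S=\{\emptyset\}$.

| | Additional edges | $\mathbf D_1$ | Verdict |
|---|---|---|---|
| (a) | $A\leftarrow X\to Y$ | $\emptyset$ | identified |
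| (b) | $A\leftarrow X\to M$ | $\emptyset$ | identified |
| (c) | those of (a) and (b) | $\emptyset$ | C1 fails at $X$ |
| (d) | $B\leftarrow L\to M$ | $\{B\}$ | C1 fails, as $A\in\mathbf N_1$ |
| (e) | $A\leftarrow L\to M$ | $\{A\}$ | C3 fails for $\mathbf K_0$ only |
| (f) | $X_1\to X_2\to A$, $\ A\leftarrow L_1\to X_1\leftarrow L_2\to M$ | $\{X_1,A\}$ | identified exactly when $\ell=2$ |
| (g) | $X_1\to X_2\to A$, $\ X_1\leftarrow L_1\to Y$, $\ X_2\leftarrow L_2\to M$ | $\{X_2\}$ | C3 fails for $\mathbf K_1$ only |

Rows (e) and (g) show that both halves of C3 are needed. From here on, a *sign* is a variable with values $\pm1$, and we specify its kernel by its conditional mean.

**Example 5.1 (The latent projection is not enough).** Graphs (a), (b) and (c) have the same latent projection, and it has no bidirected edge. Let $\tau(b,x)=\mathbb E[Y\mid 1,b,x]-\mathbb E[Y\mid 0,b,x]$. By (3.1), the WCDE is $\sum\tau(b,x)p(b)p(x)$ in (a) and $\sum\tau(b,x)p(b,x)$ in (b).

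Let $X$ be a fair sign, let $2A-1$ have mean $2X/3$, and let $B$ have mean $3(2A-1)/4$. Then $\mathbb E[BX]=1/2$. Let $\varepsilon$ be an independent sign with mean $1/2$, and consider two models.

- If $M=B\varepsilon$ and $Y$ has mean $A(MX/2-1/16)$, the WCDE is $-1/16$.
- If $M=BX\varepsilon$ and $Y$ has mean $A(M/2-1/16)$, the WCDE is $+1/16$.

Both are models for (c). After substituting for $M$, they have identical structural equations for the measured variables.

**Example 5.2 (Two levels versus three).** Graph (f) extends the napkin graph [19]. For $\ell=2$, formula (3.2) becomes
$$T_a=\sum_b p(b\mid\bar a)\,\mu_0(a,b)+p(a)\sum_b\{p(b\mid a)-p(b\mid\bar a)\}\,\mathbb E[Y\mid a,b],$$
where, for any $x_2$,
$$\mu_0(a,b)=\frac{\sum_{x_1}\mathbb E[Y\mid a,b,x_1,x_2]\,p(a\mid x_1,x_2)\,p(x_1)}{\sum_{x_1}p(a\mid x_1,x_2)\,p(x_1)}.$$

For $\ell=3$, put $(\alpha(0),\alpha(1),\alpha(2))=(1,0,-1)$. Let $L_1,L_2$ be fair signs, and let $p(a\mid L_1,X_2)=\{1+\alpha(a)L_1X_2/2\}/3$. Give the signs $X_1,X_2,B,M,Y$ the respective means
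$$L_1L_2/2,\qquad X_1/2,\qquad \alpha(A)/2,\qquad BL_2/2,\qquad \mathbf 1\{A=1\}M/2.$$
Given $A=1$ and $(X_1,X_2,B)$, the sign $L_2$ is fair. Hence $Y$ is independent of all other measured variables. Yet $\mathbb E[\alpha(A)L_2]=1/12$, so the WCDE equals $1/96$.

## 6 Discussion

Averaging over the marginal law of the mediators allows a direct effect to be identified without measuring them. The price is structural knowledge that the latent projection discards: the analyst must know which inputs of the outcome pass through a hidden mediator. When C1 or C2 fails, no experiment on the measured variables repairs the failure.

As usual in nonparametric identification, our notion is uniform over models and leaves state spaces unrestricted. A failure of the criterion does not exclude identification under bounds on hidden cardinalities or under proxy assumptions. We have not derived efficient estimators for (3.1) and (3.2), nor treated the variant proposed in [1] that controls only some of the mediators.

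# Appendix

## A Factorization and Accessibility

By the truncated product, $Q[\mathbf T]=\sum_{\mathbf h}\prod_{v\in\mathbf T\cup\mathbf H}p(v\mid\mathrm{pa}(v))$. The following is the only external result used in the proofs.

**Lemma A.1 (Tian and Pearl [4]).** *Let $\mathbf T'\subseteq\mathbf T\subseteq\mathbf W$.*

*(a) If $\mathbf T\setminus\mathbf T'$ is disjoint from $\mathrm{In}(\mathbf T')$, then $Q[\mathbf T']=\sum_{\mathbf t\setminus\mathbf t'}Q[\mathbf T]$.*

*(b) List $\mathbf T$ in topological order as $v_1,v_2,\dots$, and let $\mathbf T^j=\{v_1,\dots,v_j\}$. If $\mathbf T'$ is a union of districts of $\mathbf T$, then $Q[\mathbf T']=\prod_{v_j\in\mathbf T'}Q[\mathbf T^j]/Q[\mathbf T^{j-1}]$, where each $Q[\mathbf T^j]$ is given by (a).*

The next lemma is the standard identification algorithm in our notation.

**Lemma A.2.** *Accessibility can be checked in polynomial time. If $\mathbf K$ is accessible, the data determine $Q[\mathbf K]$.*

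*Proof.* Fix $\mathbf S\in\mathcal S$ disjoint from $\mathbf K$ and start with $\mathbf T=\mathbf W\setminus\mathbf S$, so that $Q[\mathbf T]$ is known. Apply two operations until neither changes $\mathbf T$:

- delete a vertex of $\mathbf T\setminus\mathbf K$ that is not in $\mathrm{In}(\mathbf T)$;
- replace $\mathbf T$ by its district containing $\mathbf K$.

By Lemma A.1, $Q[\mathbf T]$ remains known. Every hedge disjoint from $\mathbf S$ remains inside $\mathbf T$, and the final set is either $\mathbf K$ or a hedge. Thus the procedure ends at $\mathbf K$ exactly when $\mathbf S$ meets every hedge. ∎

## B Proofs for Sections 2 and 3

### B.1 Conditional Laws of the Hidden Variables

Put $\mathbf H_i=\mathbf N_i\cap\mathbf H$ and
$$\phi_i=\prod_{v\in\mathbf D_i\cup\mathbf H_i}p(v\mid\mathrm{pa}(v)).$$
This product involves only variables in $\mathbf D_i\cup\mathbf N_i$. No hidden vertex outside $\mathbf H_i$ is a parent of $\mathbf D_i\cup\mathbf H_i$, so $\sum_{\mathbf h_i}\phi_i=Q[\mathbf D_i]$. Let $\lambda_i=\phi_i/Q[\mathbf D_i]$.

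**Lemma B.1.** *For $i=1,2$, we have $p(\mathbf h_i\mid\mathbf u_i)=\lambda_i$. If $A\notin\mathbf N_0$, then $p(\mathbf h_0\mid\mathbf u_0,\mathrm{do}(a))=\lambda_0$ for every $a$.*

*Proof.* Let $i\in\{1,2\}$. Definition 2.4 implies
$$v\in\mathbf U_i\ \text{ and }\ \mathrm{In}(v)\cap\mathbf H_i\ne\emptyset\quad\Longrightarrow\quad v\in\mathbf D_i.\tag{B.1}$$
The density of $\mathrm{An}(\mathbf P_i)$ is the product of its kernels. We claim that every $v\in\mathrm{An}(\mathbf P_i)$ with a parent $h\in\mathbf H_i$ belongs to $\mathbf D_i\cup\mathbf H_i$.

If $v$ is measured, this is (B.1). If $v$ is hidden, follow a directed path from $v$ to $\mathbf P_i$. If the whole path is hidden, then $v\in\langle\mathbf P_i\rangle$. Otherwise its first measured vertex has both $v$ and $h$ as inputs. That vertex lies in $\mathbf D_i$ by (B.1), so $v\in\mathbf H_i$.

Hence every kernel involving $\mathbf H_i$ occurs in $\phi_i$. Summing the remaining kernels over the remaining hidden variables gives
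$$p(\mathbf u_i,\mathbf h_i)=\phi_i\,r_i(\mathbf u_i)\tag{B.2}$$
for some function $r_i$. Normalizing proves the claim.

Implication (B.1) also holds for $i=0$. Once the edges into $A$ are removed, the measured ancestors of $\mathbf M'$ other than $A$ form the set $\mathbf U_0$. The same argument then applies to the truncated product. ∎

### B.2 Proof of Theorem 3.1

Let $i\in\{0,1\}$. By C1, the hidden inputs of $\mathbf K_i$ form the disjoint union of $\mathbf H_i$ and $\mathbf H_2$, and $\mathbf D_i\cap\mathbf D_2=\emptyset$. Therefore
$$Q[\mathbf K_i]=\sum_{\mathbf h_i,\mathbf h_2}p(y\mid a,\mathbf m',\mathbf c)\,\phi_i\phi_2,\qquad \mu_i=\sum_{\mathbf h_i,\mathbf h_2}f(a,\mathbf m',\mathbf c)\,\lambda_i|_{A=a}\,\lambda_2 .$$
Put $F_a(\mathbf m')=\sum_{\mathbf c}f(a,\mathbf m',\mathbf c)p(\mathbf c)$, so that $T_a=\mathbb E F_a(\mathbf M')$. Since $\mathbf C\subseteq\mathbf Z_2\cup\mathbf H_2$, Lemma B.1 gives
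$$\bar\mu_i(a,\mathbf z_i)=\sum_{\mathbf h_i}F_a(\mathbf m')\,\lambda_i|_{A=a}.\tag{B.3}$$

**Case $A\notin\mathbf D_1$.** By C1, $\lambda_1$ does not involve $A$. Thus $\bar\mu_1=\mathbb E[F_a\mid\mathbf U_1]$, and taking expectations proves (3.1).

**Case $A\in\mathbf D_1$.** By C2 the treatment is binary. Equation (B.3) gives
$$\mathbb E[\mathbf 1\{A=a\}F_a]=\mathbb E[\mathbf 1\{A=a\}\bar\mu_1].$$
For the other arm, let $\mathbf u$ denote the values of $\mathbf U_1\setminus\{A\}$. Let $\tilde\phi$ be $\phi_1$ with the kernel of $A$ removed. It does not depend on the value of $A$, because $A\notin\mathbf N_1$. Substituting $p(\bar a\mid\mathrm{pa}(A))=1-p(a\mid\mathrm{pa}(A))$ in (B.2) gives
$$\begin{aligned}p(\mathbf u,\bar a,\mathbf h_1)&=\tilde\phi\,r_1(\mathbf u,\bar a)-\phi_1|_{A=a}\,r_1(\mathbf u,\bar a)\\&=p(\mathbf u,\mathbf h_1\mid\mathrm{do}(\bar a))-\lambda_1|_{A=a}\,\omega_a\,p(\mathbf u,\bar a).\end{aligned}\tag{B.4}$$
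The second line uses the truncated product and the identity $r_1(\mathbf u,\bar a)=p(\mathbf u,\bar a)/Q[\mathbf D_1]|_{A=\bar a}$.

Summing (B.4) over $\mathbf h_1$ gives $p(\mathbf u\mid\mathrm{do}(\bar a))=(1+\omega_a)\,p(\mathbf u,\bar a)$. Together with Lemma B.1 and (B.3) for $i=0$, this yields
$$\mathbb E[F_a\mid\mathrm{do}(\bar a)]=\mathbb E[\bar\mu_0\mid\mathrm{do}(\bar a)]=\mathbb E[\mathbf 1\{A=\bar a\}(1+\omega_a)\bar\mu_0].$$
Now multiply (B.4) by $F_a$ and sum:
$$\mathbb E[\mathbf 1\{A=\bar a\}F_a]=\mathbb E\big[\mathbf 1\{A=\bar a\}\{(1+\omega_a)\bar\mu_0-\omega_a\bar\mu_1\}\big].$$
Adding the two arms proves (3.2).

Finally, C3 and Lemma A.2 identify $\mu_0$ and $\mu_1$. Since $\mathbf D_1$ is a union of districts of $\mathbf U_1$ and $Q[\mathbf U_1]=p(\mathbf u_1)$, Lemma A.1 identifies $\omega_a$. ∎

### B.3 Proofs of Theorem 2.6 and Corollary 2.7

Theorems 3.1 and 4.1 give the two directions of Theorem 2.6. The blocks are found by graph search, and Lemma A.2 checks C3 in polynomial time.

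For part 1 of the corollary, C1 and C2 do not involve $\mathcal S$. The intervention set $\mathbf W\setminus\mathbf K_i$ makes $\mathbf K_i$ accessible.

For part 2, we have $\mathbf D_1=\emptyset$ and $\mathbf Z_1=\mathbf M'$. If the WCDE is identified, Condition 2.5 holds, and (B.3) identifies $\mathbb E[Y\mid\mathrm{do}(a,\mathbf m')]=\bar\mu_1(a,\mathbf m')$. These means determine the CDEs. The CDEs and $p(\mathbf m')$ determine the WCDE. ∎

## C Proofs of Results in Section 4

### C.1 The Construction

The outcome is a sign. Every vertex other than $A$ and $Y$ stores a finite list of signs, which are fair and independent unless stated otherwise. No kernel uses the value of $Y$. Throughout, $\rho>0$ is sufficiently small.

Except in Appendix C.3, we take $A$ binary and put $\alpha=2A-1$. A binary witness extends to $\ell\ge3$: replace level 0 by a uniform draw from the levels other than 1, and let all other kernels use only $\mathbf 1\{A=1\}$.

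**Reading.** A measured vertex can *read* signs stored at its inputs, signs it has already generated, and $\alpha$ if $A$ is an input. The outcome reads from $\langle\mathbf M'\rangle$ *through* $\mathbf M'$, from $\langle\mathbf C\rangle$ *through* $\mathbf C$, and from $A$ *directly*.

To implement a reading of $x$ along a path with $k$ hidden interior vertices, give each of those vertices a new sign whose mean is half its predecessor. The reader uses $2^k$ times the last sign in place of $x$. Each occurrence of $x$ in a kernel gets its own chain, so kernels are affine in the output of each chain. Summing out the chains restores $x$ exactly, under any intervention and in (2.1). We therefore suppress the chains. All kernels below are strictly positive for small $\rho$.

**The tree.** Fix $i\in\{0,1\}$. Let $\mathcal D$ be the disjoint union of $\mathbf D_i$ and $\mathbf D_2$, listing a vertex twice if it lies in both. By Definition 2.4, there is a tree on $\mathcal D\cup\{Y\}$, rooted at $Y$, with the following properties.

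- The predecessor $v^-$ of $v\in\mathcal D$ is either $Y$ or a member of the same list as $v$.
- Both $v$ and $v^-$ can read from a hidden vertex $h_v$.
- If $v^-=Y$, this reading is through $\mathbf M'$ for $v\in\mathbf D_i$ and through $\mathbf C$ for $v\in\mathbf D_2$.

**The base model.** Each $v\in\mathcal D\setminus\{A\}$ stores a fair sign $o_v$, which we relay along a directed path toward $Y$. For $v\in\mathbf D_i$, the path enters $Y$ through $\mathbf M'$, and it avoids $A$ if $i=0$. For $v\in\mathbf D_2$, it enters through $\mathbf C$ and so cannot contain $A$.

Each later measured vertex on the path stores a new sign whose mean is $\rho$ times the previous one. Equivalently, it multiplies the previous sign by an independent *noise* sign of mean $\rho$. The relay stops on reaching $A$ or $Y$, which reads the last sign.

Let $t$ be the product of the signs arriving at $A$, with $t=1$ if there are none. Call $A$ *active* if a relay stops there or $A\in\mathcal D$. If $A$ is active, relay $\alpha$ to $Y$ through $\mathbf M'$ in the same way. Let $R$ be the product of all signs arriving at $Y$. The base kernel of $A$ is
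$$p(A=1\mid\mathrm{pa}(A))=\begin{cases}\tfrac12\beta(1+\rho t)&\text{if $A$ is active and }A\notin\mathcal D,\\ \tfrac12\beta&\text{otherwise.}\end{cases}$$
Here $\beta=1$, except in Appendix C.4 when $A\notin\mathcal D$. There $\beta$ has mean one and is independent of the $o_v$ and the relay noises. If $A\in\mathcal D$, put $o_A=\alpha t$. Finally, let $\sigma=\prod_{v\in\mathcal D}o_v$.

Write $\mathbb E_*$ for expectation in the base model, including any further signs added below. Write $\mathbb E_{**}$ for expectation over two independent units from that model, with these conventions:

- the signs $o_v$ and readings of $v\in\mathbf D_i$, and the readings of $Y$ through $\mathbf M'$, use unit 1;
- those of $v\in\mathbf D_2$, and the readings of $Y$ through $\mathbf C$, use unit 2;
- a direct reading of $\alpha$ by $Y$ equals 1.

We have
$$\gamma:=\mathbb E_{**}[\sigma R]>0.\tag{C.1}$$
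Indeed, if $A$ is inactive or belongs to $\mathcal D$, then $\sigma R$ is a product of independent noises. Otherwise, given the $o_v$ and the relay noises, $\alpha$ has mean $\rho t$. Thus $A$ acts as one more relay step, and $\gamma$ is again a power of $\rho$.

**The perturbation.** A *test* is a polynomial
$$\psi=\sum_j c_j\prod_{v\in\mathcal D\cup\{Y\}}\chi_{j,v},\qquad |c_j|\le1,$$
where $\chi_{j,v}$ is a possibly empty product of base signs that $v$ can read. For $v\in\mathcal D$, these must be available before $o_v$ is generated.

For every $j$ and $v\in\mathcal D$, store a new fair sign $e_{j,v}$ at $h_v$. With $e_{j,Y}=1$, put
$$m_{j,v}=\chi_{j,v}\,e_{j,v}\prod_{u:\,u^-=v}e_{j,u}.$$
For each $v\in\mathcal D$, multiply the kernel of $o_v$, or of $A$ if $v=A$, by
$$1+\rho\,o_v\sum_j m_{j,v}.\tag{C.2}$$
The result is still a kernel, since $o_v$ has conditional mean zero in the base model. Give the outcome the mean
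$$f=\rho\,\mathbf 1\{A=1\}\,R\sum_j c_j\,m_{j,Y}.$$

**Lemma C.1 (Transfer).** *Let $\mathbf w$ denote the values of $\mathbf W\setminus\{Y\}$, and let $\kappa=\rho^{|\mathcal D|+1}$. If $\mathbf S$ contains a vertex of $\mathcal D$, then $\mathbb E[Y\mid\mathbf w,\mathrm{do}(\mathbf s)]=0$. Otherwise*
$$\mathbb E[Y\mid\mathbf w,\mathrm{do}(\mathbf s)]=\kappa\,\mathbf 1\{A=1\}\,\sigma R\;\mathbb E_*[\psi\mid\mathbf w,\mathrm{do}(\mathbf s)].\tag{C.3}$$
*Moreover,*
$$\mathrm{WCDE}=\kappa\,\mathbb E_{**}[\sigma R\psi].\tag{C.4}$$

*Proof.* Expand the factors (C.2) in the truncated product. In each term, a vertex of $\mathcal D$ selects either one index $j$ or no index. A vertex in $\mathbf S$ selects no index. When the product is multiplied by $f$, the outcome also selects an index; otherwise it selects none.

The sign $e_{j,v}$ appears only in $m_{j,v}$ and $m_{j,v^-}$. A term therefore survives averaging over these signs only if each vertex makes the same selection as its predecessor, and hence the same selection as $Y$.

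Without the factor $f$, only the term with no indices survives. Thus $\mathbf w$ has its base law. With $f$, nothing survives if $\mathbf S$ meets $\mathcal D$. Otherwise the surviving terms sum to the base density times $\kappa\mathbf 1\{A=1\}\sigma R\psi$. Since $\sigma R$ is a function of $\mathbf w$, this proves (C.3).

For (C.4), note that $T_0=0$, and expand the densities of both units in $T_1$. The outcome reads the signs $e_{j,v}$ of $\mathbf D_i$ from unit 1 and those of $\mathbf D_2$ from unit 2. These two copies must therefore select the outcome's index. The other two copies must select no index, because the outcome does not read their signs. The surviving terms give (C.4). ∎

A sign with conditional mean zero is fair and independent of the conditioning variables. It thus suffices to make (C.3) vanish and (C.4) nonzero.

### C.2 Proof of Lemma 4.2

Take $i=1$ and $\beta=1$. When $A$ is active and outside $\mathcal D$, write $\alpha$ as $t$ times a noise. In all cases, $\sigma R$ is then a product of noises.

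**The blocks overlap.** Let $u\in(\mathbf D_1\cup\mathbf N_1)\cap(\mathbf D_2\cup\mathbf N_2)$. Since $u$ is an ancestor of $\mathbf C$, we have $u\ne A$. Store a new fair sign $g$ at $u$. It can be read by a member of $\mathbf D_1$ or by $Y$ through $\mathbf M'$. It can also be read by a member of $\mathbf D_2$ or by $Y$ through $\mathbf C$.

Let $\chi$ be the product of the two readings, and set $\psi=\chi-1$. On one unit, $\psi=0$. On two units, $\chi$ is fair and independent of $\sigma R$. Hence $\mathrm{WCDE}=-\kappa\gamma\ne0$.

**The treatment lies in $\mathbf N_1$.** Let $\chi$ be a reading of $\alpha$ by a member of $\mathbf D_1$ or by $Y$ through $\mathbf M'$, and set $\psi=\chi-1$. On one unit, $\psi$ vanishes when $A=1$, so (C.3) is zero.

On two units, $\chi$ is the value of $\alpha$ in unit 1. This is either a fresh fair sign or a product of noises and at least one $o_v$. In both cases it is fair and independent of the noises. Again $\mathrm{WCDE}=-\kappa\gamma\ne0$. ∎

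### C.3 Proof of Lemma 4.3

Here $A\in\mathbf D_1$ and $\ell\ge3$. Take $i=1$ and let $A$ be uniform in the base model. Redefine $\alpha=\mathbf 1\{A=0\}-\mathbf 1\{A=2\}$, and specify the relay of $\alpha$ by its conditional means as before. The quantity $o_A=\alpha t$ still has conditional mean zero, so Lemma C.1 holds with the same proof.

Take $\psi=1$. Since $\sigma=0$ when $A=1$, equation (C.3) vanishes. The calculation of (C.1) gains only the factor $\mathbb E_*[\alpha^2]=2/\ell$. Thus $\mathrm{WCDE}=\kappa\gamma>0$. ∎

### C.4 Proof of Lemma 4.4

Choose $i$ such that $\mathbf K_i$ is not accessible. By C1, $\mathcal D=\mathbf K_i\setminus\{Y\}$. Let $\mathcal S'$ consist of the members of $\mathcal S$ disjoint from $\mathbf K_i$. By Lemma C.1, only these experiments need attention. For each $\mathbf S\in\mathcal S'$, choose a hedge $\mathbf F_{\mathbf S}$ disjoint from $\mathbf S$, and put $\mathbf J_{\mathbf S}=\mathbf F_{\mathbf S}\setminus\mathbf K_i$.

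**A parity system for each hedge.** Add a separate system of signs to the base model for each $\mathbf S\in\mathcal S'$. For every $u\in\mathbf J_{\mathbf S}$, proceed as follows.

1. Choose $u^+\in\mathbf F_{\mathbf S}$ linked to $u$ and closer to $\mathbf K_i$ in the link graph of $\mathbf F_{\mathbf S}$. Store a fair sign $g_u$ at a shared hidden input, and let both $u$ and $u^+$ read it.
2. Let $u$ store a sign $\xi_u$, read by exactly one vertex of $\mathbf F_{\mathbf S}$ that has $u$ as an input. If $u=A$, take $\xi_A=\alpha$ and let $Y$ read it directly.
3. Let $b_u$ be the product of the signs of this system read by $u$. If $u\neq A$, give $\xi_u$ the mean $\rho b_u$. If $u=A$, include the factor $1+\rho b_A$ in $\beta$.

Let $\chi_{\mathbf S}$ be the product of the signs of this system read by $\mathbf K_i$. Those readings are used only in the test
$$\psi=\prod_{\mathbf S\in\mathcal S'}\big(\chi_{\mathbf S}-\rho^{|\mathbf J_{\mathbf S}|}\big).$$

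For fixed values of the $\xi_u$, averaging over the $g_u$ gives
$$\mathbb E_g\prod_{u\in\mathbf J_{\mathbf S}}(1+\rho\xi_ub_u)=1,\qquad \mathbb E_g\Big[\chi_{\mathbf S}\prod_{u\in\mathbf J_{\mathbf S}}(1+\rho\xi_ub_u)\Big]=\rho^{|\mathbf J_{\mathbf S}|}.\tag{C.5}$$
To see this, note that $g_u$ appears once in $b_u$ and once more, in $b_{u^+}$ or in $\chi_{\mathbf S}$. Expand each product and work outward from $\mathbf K_i$. Only the constant term survives in the first average, and only the term using all of $\mathbf J_{\mathbf S}$ survives in the second. In that term every sign appears twice.

If $A\in\mathbf J_{\mathbf S}$, set $\xi_A=1$ in the first identity and average over the other $\xi_u$. This gives $\mathbb E_*[1+\rho b_A]=1$. The factors of $\beta$ come from independent systems, so $\beta$ has the properties required for (C.1).

**One unit.** Fix $\mathbf S\in\mathcal S'$ and a value $\mathbf w$ with $A=1$. Under $\mathrm{do}(\mathbf s)$, the base density is a function of $\mathbf w$ times one factor for each system. The hidden signs of different systems are therefore conditionally independent.

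No vertex of $\mathbf J_{\mathbf S}$ is intervened on, so the factor of the system indexed by $\mathbf S$ is the full product in (C.5). Hence $\mathbb E_*[\chi_{\mathbf S}\mid\mathbf w,\mathrm{do}(\mathbf s)]=\rho^{|\mathbf J_{\mathbf S}|}$. It follows that $\psi$ has conditional mean zero, and (C.3) vanishes.

**Two units.** Expand $\psi$ and consider a term containing some $\chi_{\mathbf S}$. Choose $u\in\mathbf J_{\mathbf S}$ with $u^+\in\mathbf K_i$. Put $k=i$ if $u^+$ reads $g_u$ in unit 1, and $k=2$ if it reads it in unit 2. The vertex storing $g_u$ lies in $\mathbf H_k\cap\mathrm{In}(u)$. Since $u\notin\mathbf D_k$, implication (B.1) gives $u\notin\mathbf U_k$.

All measured signs of this unit that enter $\sigma R\psi$ are stored in $\mathbf U_k$. For $k=0$, this uses $A\notin\mathbf N_1$. Moreover, the base kernels of $\mathbf U_k$ read measured signs only from $\mathbf U_k$. For $k=1,2$, this holds because $\mathbf U_k$ contains its measured ancestors. For $k=0$, the only other possible source is $A$, which is inactive and is read by no base kernel.

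The only base kernel that reads $g_u$ belongs to $u\notin\mathbf U_k$. This copy of $g_u$ is therefore independent of $\sigma R$ and of all other signs in the chosen term, jointly. It appears exactly once, so the term contributes zero to (C.4). Only the constant term of $\psi$ remains:
$$\mathrm{WCDE}=\kappa\gamma\prod_{\mathbf S\in\mathcal S'}\big(-\rho^{|\mathbf J_{\mathbf S}|}\big)\ne0.$$
This proves the lemma. ∎

Lemmas 4.2–4.4 cover every failure of Condition 2.5, which completes the proof of Theorem 4.1. ∎
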